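# ON THE POWER OF TESTS BASED ON THE $\mathbb L_p$-ERROR OF ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

The central limit theorem for the $\mathbb L_p$-error of a monotone estimator, $1\le p<5/2$, yields a goodness-of-fit test that needs no smoothing parameter. We study its power in regression, for a $C^2$ null function with negative derivative and i.i.d. errors with known variance and a moment of order $q>12$. For every such $p$, we construct decreasing Lipschitz alternatives that the test fails to detect at any distance $o(n^{-10/27})$. For Hölder smoothness $\beta\in[1,2]$, the exponent $10/27$ becomes $\min\{10\beta/(12\beta+15),\,5/12\}$. Hence the test misses the minimax rate unless $\beta=5/4$. For $p=2$ and $\beta>1$ we prove the matching upper bound, which gives the exact $\mathbb L_2$ separation rate of the test.

**1. Introduction.** Let $\hat\lambda_n$ be the slope of the least concave majorant of an estimator of the primitive of a decreasing function $\lambda$. Asymptotic normality of its $\mathbb L_1$-error was established by Groeneboom, Hooghiemstra and Lopuhaä [11] for densities and by Durot [5] for regression. Kulikov and Lopuhaä [16] treated the $\mathbb L_p$-error for densities, and Durot [6] covered $1\le p<5/2$ in a general model. Lopuhaä and Musta [17] obtained versions for smoothed estimators.

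The motivation given in [6] is to test $\lambda=\lambda_0$ against decreasing alternatives, by rejecting when $\int|\hat\lambda_n-\lambda_0|^p$ is large. The limit theorem fixes the level of this test, but not its power. For $p=1$, Durot and Tocquet [8] studied local alternatives under regularity conditions and found the rate $n^{-5/12}$. Durot and Reboul [7] developed the test for composite hypotheses. The benchmark is the minimax rate $n^{-2\beta/(4\beta+1)}$ for alternatives of smoothness $\beta$ in Gaussian noise [13]. To our knowledge, the uniform separation rate of the test over a Hölder ball with $\beta<2$ has not been determined.

We work in the homoscedastic regression model of [6]. We compute the limit law of the statistic under rapidly oscillating decreasing alternatives. This shows that no choice of $p\in[1,5/2)$ separates faster than
$$\rho_n(\beta)=\begin{cases}n^{-10\beta/(12\beta+15)},&1\le\beta\le5/4,\\ n^{-5/12},&5/4\le\beta\le2.\end{cases}$$
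For Lipschitz alternatives this is $n^{-10/27}$, against the benchmark $n^{-2/5}$. We then prove that $\rho_n(\beta)$ is attained when $p=2$ and $\beta>1$.

The exponent comes from a cancellation. Add an oscillation of amplitude $\delta$, large frequency $\omega$ and random phase to Brownian motion with parabolic drift. Its leading effect, of order $\delta^2\omega^{1/2}$, raises the maximum but leaves the law of its location unchanged. What remains is a dilation of that law, of order $\delta^2\omega^{-1/2}$. For the upper bound we must also show that the second-order effect on the variance of the location is positive at every frequency. We derive this from a convexity property of Airy transforms.

Section 2 states the results. Section 3 analyzes the perturbed location, and Section 4 proves the positivity. The two theorems are proved in Sections 5 and 6.

**2. Main results.** We observe $y_i=\lambda(i/n)+\varepsilon_i$, $1\le i\le n$, where $\lambda$ is nonincreasing on $[0,1]$ and may depend on $n$. Let $\Lambda_n$ interpolate linearly the points $(k/n,\,n^{-1}\sum_{i\le k}y_i)$, $0\le k\le n$. The isotonic least squares estimator $\hat\lambda_n$ is the left slope of the least concave majorant of $\Lambda_n$. The following conditions are in force throughout.

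(A1) The $\varepsilon_i$ are i.i.d. with mean zero, variance one and $\mathbb E|\varepsilon_1|^q<\infty$ for some $q>12$.

(A2) $\lambda_0\in C^2[0,1]$ and $\lambda_0'<0$ on $[0,1]$.

Any other known variance reduces to (A1) by scaling. Let $W$ be a standard two-sided Brownian motion and $X(a)=\arg\max_u\{W(u)-(u-a)^2\}$. Put $k_p=\int_0^\infty\operatorname{cov}(|X(0)|^p,|X(a)-a|^p)\,da$ and
$$m_p=\mathbb E|X(0)|^p\int_0^1|4\lambda_0'|^{p/3},\qquad \sigma_p^2=8k_p\int_0^1|4\lambda_0'|^{2(p-1)/3}.$$
The test rejects for large values of
$$S_n=n^{1/6}\Big(n^{p/3}\int_0^1|\hat\lambda_n-\lambda_0|^p-m_p\Big),$$
whose limit law under $\lambda=\lambda_0$ is $\mathcal N(0,\sigma_p^2)$ [6].

THEOREM 1. *Let $p\in[1,5/2)$ and $\lambda(t)=\lambda_0(t)+c_n\cos(\nu_nt)$ with $c_n\ge0$.*

(i) *Suppose that $n^{-1/3}\nu_n\to\infty$, $c_n\nu_n\le\inf|\lambda_0'|$ and $n^{5/3}c_n^2\nu_n^{-5/2}\to\tau\in[0,\infty)$. Then $S_n$ converges in distribution to $\mathcal N(\tau b_p,\sigma_p^2)$, where*
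$$b_p=\frac p{16}\,\mathbb E|X(0)|^p\int_0^1|4\lambda_0'|^{1+p/3}.$$

(ii) *If $\nu_n=0$ and $c_n=o(n^{-5/12})$, the limit is $\mathcal N(0,\sigma_p^2)$.*

For $\beta\in[1,2]$ and $R>0$, let $\mathcal H(\beta,R)$ be the set of nonincreasing $\lambda$ such that $\Delta=\lambda-\lambda_0$ is differentiable and
$$|\Delta|\le R,\qquad|\Delta'|\le R,\qquad|\Delta'(t)-\Delta'(u)|\le R|t-u|^{\beta-1}.$$

COROLLARY 1. *Let $p\in[1,5/2)$, $\beta\in[1,2]$ and $0<\epsilon_n\to0$. For large $n$ there are $\lambda_n\in\mathcal H(\beta,R)$ with $\|\lambda_n-\lambda_0\|_1\ge\epsilon_n\rho_n(\beta)$ under which $S_n$ has the same limit law as under $\lambda_0$.*

PROOF. Take $c_n=2\epsilon_n\rho_n$. If $\beta\ge5/4$, apply (ii). Otherwise apply (i) with $\nu_n=\rho_n^{-1/\beta}$, for which $c_n\nu_n^\beta=2\epsilon_n$ and $n^{5/3}c_n^2\nu_n^{-5/2}=4\epsilon_n^2$. □

THEOREM 2. *Let $p=2$ and $\beta\in(1,2]$. If $\lambda_n\in\mathcal H(\beta,R)$ and $\|\lambda_n-\lambda_0\|_2/\rho_n(\beta)\to\infty$, then $S_n\to+\infty$ in probability under $\lambda_n$.*

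Thus $\rho_n(\beta)$ is the exact separation rate of the $\mathbb L_2$-test for $1<\beta\le2$. It equals $n^{-2\beta/(4\beta+1)}$ at $\beta=5/4$ and is larger by a power of $n$ at every other $\beta$. We do not prove a uniform upper bound for $p\ne2$ or for $\beta=1$.

**3. Perturbations of Chernoff's distribution.** Below, $C$ and $c$ are positive constants that may change from line to line. All bounds are uniform for $d$ in a compact subset of $(0,\infty)$. Let
$$\xi(d,h)=\arg\max_{u\in\mathbb R}\Big\{W(u)-du^2+\int_0^uh\Big\},$$
and let $\xi_T(d,h)$ be the maximizer over $[-T,T]$. The usual peeling argument gives
$$\mathbb P(|\xi(d,h)|>y)+\mathbb P(|\xi_T(d,h)|>y)\le Ce^{-cy^3}\qquad\text{if }|h|\le2.\tag{1}$$
The first lemma is a variant of Proposition 1 in [5].

LEMMA 1. *Let $\phi$ be continuous and nonrandom on $[-T,T]$. The set where $W+\phi$ is within $\eta$ of its maximum has expected diameter at most $(2T+1)\eta^{2/3}$.*

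PROOF. Put $y=\eta^{2/3}$. If the set meets both $[-T,v]$ and $[v+y,T]$, the maxima over these two intervals differ by at most $\eta$. Their difference is $W(v+y)-W(v)$ plus an independent variable, so this event has probability at most $\eta/\sqrt y$. The diameter is at most $y$ plus the measure of the set of such $v$. □

For $|e|\le1$, the Cameron–Martin formula gives
$$G_T(s):=\mathbb E|\xi_T(d,se)|^p=\mathbb E\Big[|\xi_T(d,0)|^p\exp\Big(s\int_{-T}^Te\,dW-\frac{s^2}2\int_{-T}^Te^2\Big)\Big].$$
By (1) and the Cauchy–Schwarz inequality, $|G_{T+1}-G_T|\le Ce^{-cT^3}$ on the complex disc $|s|\le2$. Hence $G(s)=\mathbb E|\xi(d,se)|^p$ is analytic inside this disc, and
$$|G^{(j)}(s)-G_T^{(j)}(s)|\le Ce^{-cT^3},\qquad |s|\le1,\ 0\le j\le4.\tag{2}$$
Let $\bar G$ be the average of $G$ over $\theta\in[0,2\pi]$ when $e=\cos(\omega\,\cdot+\theta)$. This function is even. Put $K_p(d,\omega)=\bar G''(0)/2$, which is continuous in $\omega$ by (2).

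PROPOSITION 1. *Let $p\ge1$. As $\omega\to\infty$,*
$$K_p(d,\omega)\sim\tfrac12\,p\,d\;\mathbb E|\xi(d,0)|^p\,\omega^{-5/2}.$$
*If moreover $s=O(1/\omega)$, then $\bar G(s)-\bar G(0)=(1+o(1))s^2K_p(d,\omega)$.*

The proof uses a normalization adapted to the Airy function. Write $\hat\psi(z)=\int e^{zt}\psi(t)\,dt$ and $\check\psi(t)=\psi(-t)$. Let $g$ be the Schwartz function with $\hat g=1/\mathrm{Ai}$. Put $M=\mathrm{Ai}'/\mathrm{Ai}$, so that $M'=z-M^2$. We also write $M$ for the operator $\widehat{M\psi}=M\hat\psi$, which preserves the Schwartz class.

Let $Z_u=x+u^2-t^2-\sqrt2(W(u)-W(t))$ for $u\ge t$, and let $\tau_0$ be its first zero. Put $\mathcal P\phi(t,x)=\mathbb E[\phi(\tau_0);\tau_0<\infty]$. We use two results of Groeneboom [10], Sections 2 and 3, after rescaling:
$$\partial_x(1-\mathcal P1)(t,0)=e^{t^3/3}g(t),\qquad e^{tx-t^3/3}\mathcal P\phi(t,x)=\frac1{2\pi i}\int_{i\mathbb R}e^{-zt}\hat\psi(z)\frac{\mathrm{Ai}(z+x)}{\mathrm{Ai}(z)}\,dz.\tag{3}$$
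The second is the first-passage formula, and holds when $\psi=e^{-t^3/3}\phi$ is Schwartz.

The next lemma combines Chernoff's heat equation argument [3] with an expansion in the amplitude of the boundary, of the kind used for water waves in [4].

LEMMA 2. *Let $e$ be smooth and bounded, with all derivatives bounded, and let $Y_\delta$ maximize $\sqrt2W(t)-t^2+\delta e(t)$. Put*
$$g_1[e]=-M(eg),\qquad g_2[e]=M(eM(eg))+e(eg)'-\tfrac12e^2g'.$$
*Let $f_j(t)$ be the coefficient of $\delta^j$ in*
$$(g+\delta g_1[e]+\delta^2g_2[e])(t)\;(g+\delta g_1[\check e]+\delta^2g_2[\check e])(-t).$$
*Then $\mathbb E\phi(Y_\delta)=\int\phi\,(f_0+\delta f_1+\delta^2f_2)+o(\delta^2)$ as $\delta\to0$, for every measurable $\phi$ of polynomial growth.*

PROOF. Let $F(t,x)=\mathbb P(Z_u\ge\delta e(u)\text{ for all }u\ge t)$. It solves $\mathcal LF=0$ in $x>\delta e(t)$, where $\mathcal L=\partial_t+\partial_x^2+2t\partial_x$, and it vanishes on the boundary. Let $a(t,x)$ be the same function built from $\check e$ and evaluated at $(-t,x)$.

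The maxima to the right and to the left of $t$, measured from $\sqrt2W(t)-t^2$, are independent. Their distribution functions are $F(t,\cdot)$ and $a(t,\cdot)$. So $\mathbb P(Y_\delta>t)=\int aF_x\,dx$, and its derivative in $t$ is
$$\int(a_tF_x-a_xF_t)\,dx=\int(a_xF_x)_x\,dx.$$
The density of $Y_\delta$ is therefore $(a_xF_x)(t,\delta e(t))$.

Call a smooth function *tame* if it and each of its derivatives are bounded by polynomials in $|t|$, uniformly in $x$. For $x\ge-1$, the last time at which $Z_u\le1$, if any, is at most $C(1+|t|)$ plus a variable with bounded moments of all orders. Hence $\mathcal P\phi$ is polynomially bounded when $\phi$ is tame. Interior and boundary Schauder estimates, on cylinders of radius $(1+|t|)^{-1}$, show that it is then tame. Using traces at $x=0$, define
$$F_0=1-\mathcal P1,\qquad F_1=-\mathcal P(e\,\partial_xF_0),\qquad F_2=-\mathcal P(e\,\partial_xF_1+\tfrac12e^2\partial_x^2F_0).$$
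Extend these functions to $-1\le x<0$ by their Taylor polynomials of degree ten in $x$, and put $E=F-F_0-\delta F_1-\delta^2F_2$.

The boundary values of $E$ and the function $\mathcal LE$ are $O(\delta^3(1+|t|)^C)$, together with two derivatives. Also, $\mathcal LE=0$ for $x\ge0$, and $E(u,Z_u)\to0$ in mean on the event of survival up to $u\to\infty$. Itô's formula gives the same bound for $E$. The boundary Schauder estimate then gives it for $\partial_xE$. So the density has an expansion to second order in $\delta$, with remainder $O(\delta^3(1+|t|)^C)$.

To find the coefficients, put $u_j=e^{tx-t^3/3}F_j$, which solves $u_t+u_{xx}=xu$. The exponential factors cancel in the product $a_xF_x$ on the boundary. At $x=0$, the equation and (3) give
$$\partial_xu_0=g,\qquad\partial_x^2u_0=0,\qquad\partial_x^3u_0=-g',$$
$$u_1=-eg,\qquad\partial_xu_1=-M(eg),\qquad\partial_x^2u_1=(eg)',$$
$$u_2=eM(eg),\qquad \partial_xu_2=M(eM(eg)).$$
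Expanding $\partial_x(u_0+\delta u_1+\delta^2u_2)$ at $x=\delta e(t)$ yields $g_1[e]$ and $g_2[e]$. Finally, integrate over $|t|\le\log(1/|\delta|)$. The rest is negligible by (1) and because the $f_j$ are Schwartz. □

PROOF OF PROPOSITION 1. Take $e=\cos(\omega\,\cdot+\theta)$ in Lemma 2, and let $\bar f_2(t;\omega)$ be the average of $f_2$ over $\theta$. Multiplication by $e^{\pm i\omega t}$ shifts the transform by $\pm i\omega$. Therefore
$$\bar f_2(t;\omega)=\frac1{4(2\pi i)^2}\iint_{(i\mathbb R)^2}\frac{e^{(z_2-z_1)t}\,\Sigma}{\mathrm{Ai}(z_1)\mathrm{Ai}(z_2)}\,dz_1dz_2,\tag{4}$$
where, with $M_j=M(z_j)$ and $N_j=M(z_j+\zeta)$,
$$\Sigma=\sum_{\zeta=\pm i\omega}\Big(M_1N_1+M_2N_2+N_1N_2-\frac{z_1+z_2}2-\zeta\Big).$$
The terms $\zeta$ sum to zero and are inserted for later use. Brownian scaling, with $r=(2d^2)^{-1/3}$, gives
$$K_p(d,\omega)=\frac{r^p}{(\omega dr^2)^2}\int|t|^p\bar f_2(t;\omega r)\,dt.\tag{5}$$

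In the strip $|\operatorname{Re}z|\le1$, the function $M$ has no poles and $M(z)=-\sqrt z-1/(4z)+O(|z|^{-5/2})$ at infinity. Thus
$$N_j=-\zeta^{1/2}-\frac{z_j}{2\zeta^{1/2}}-\frac1{4\zeta}+O\big((1+|z_j|)^2\omega^{-3/2}\big),$$
and so
$$\Sigma=-\sqrt{2\omega}\,(M_1+M_2)-\frac{z_1M_1+z_2M_2-1}{\sqrt{2\omega}}+O\Big(\frac{(1+|z_1|+|z_2|)^4}\omega\Big).$$
Now $M/\mathrm{Ai}$ is the transform of $-tg$, and $zM/\mathrm{Ai}$ is the transform of $(tg)'$. The first term of $\Sigma$ therefore contributes a multiple of $-tf_0+tf_0=0$. Moving the $z_1$-line to $\operatorname{Re}z_1=\operatorname{sgn}t$ in the remainder, we obtain
$$\bar f_2(t;\omega)=-\frac{(tf_0)'(t)}{4\sqrt{2\omega}}+O(e^{-|t|}/\omega).$$
This is the dilation described in the Introduction. With (5), it proves the first assertion.

For the second, take $T=\log\omega$. Let $\|e\|$ be the $\mathbb L_2$-norm on $[-T,T]$, and put $Z=\|e\|^{-1}\int_{-T}^Te\,dW$. For real $s$,
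$$G_T^{(4)}(s)=\|e\|^4\,\mathbb E\big[|\xi_T(d,se)|^p(Z^4-6Z^2+3)\big].$$
The process $W^\circ=W-Z\|e\|^{-1}\int_0^\cdot e$ is independent of $Z$. So the expectation vanishes if the maximizer is computed from $W^\circ$. On $\{|Z|\le T\}$ we have $|W-W^\circ|\le CT/\omega$. Lemma 1 and (2) then give $|\bar G^{(4)}|\le T^C\omega^{-2/3}$ on $[-1,1]$.

Since $\bar G$ is even, the error in its quadratic approximation is $O(T^Cs^4\omega^{-2/3})$. This is $o(s^2\omega^{-5/2})$ when $s=O(1/\omega)$. □

Theorem 2 requires a remainder bound for arbitrary perturbations. Let $\kappa_j^d$ be the Wiener chaos kernels of $\xi_T(d,0)^2$. They are supported in $[-T,T]^j$, and
$$\mathbb E\xi_T(d,h)^2=\sum_{j\ge0}\langle\kappa_j^d,h^{\otimes j}\rangle.$$
Let $P_d(h)$ be the sum of the terms with $j\le2$. We write $\|\cdot\|_{(a)}$ for the norm of the Sobolev space $H^a(\mathbb R)$.

LEMMA 3. *If $T\ge2$, $h$ has compact support and $\|h\|_2\le1/T$, then*
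$$|\mathbb E\xi_T(d,h)^2-P_d(h)|\le CT^4\|h\|_{(1)}\|h\|_{(-5/4)}^2+Ce^{-10T}.$$

PROOF. Let $H$ be a primitive of $h$, and put
$$\Phi(s,v)=\mathbb E\max_{|u|\le T}\{W(u)-(d-v)u^2+sH(u)\}.$$
Then $\partial_v\Phi(s,0)=\mathbb E\xi_T(d,sh)^2$. So we must bound $\partial_s\partial_v\Psi(s,0)$ for $s\in[0,1]$, where $\Psi=\partial_s^2\Phi$.

Let $\mathcal E\subset\mathbb L_2$ be spanned by $h$ and $h_0(u)=2u1_{|u|\le T}$. Regard $\Phi$ and $\Psi$ as functions of $w=sh+vh_0\in\mathcal E$. The conditional mean of the maximum, given the projection of the white noise on $\mathcal E$, is a convex function of that projection. Hence $\Psi$ is the convolution of a positive measure with the standard Gaussian density on $\mathcal E$. It follows that $\Psi$ is entire, that
$$|\Psi(w+iw')|\le e^{\|w'\|_2^2/2}\Psi(w),$$
and that $e^{\|w\|_2^2/2}\Psi(w)$ is log-convex. The Cameron–Martin formula gives $\Psi(w)\le T^C$ for $\|w\|_2\le3$. So for $\|w\|_2\le3/T$,
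$$\Psi(w)\le C\Psi(0)^{1-1/T}\le C(\Psi(0)+e^{-20T}).$$
Cauchy's estimate, with radii $(T\|h\|_2)^{-1}$ and $(T\|h_0\|_2)^{-1}$, now gives
$$|\partial_s\partial_v\Psi(s,0)|\le CT^4\|h\|_2(\Psi(0)+e^{-20T}).$$

We claim that $\Psi(0)\le C\|h\|_{(-3/4)}^2+Ce^{-cT^3}$. By continuity we may take $h$ smooth. By (1) and the Cameron–Martin formula we may maximize over $\mathbb R$, at a cost $Ce^{-cT^3}$. After scaling, the quantity to bound is the derivative of $\mathbb EH(Y_\delta)$ at $\delta=0$, with $e=H$. By Lemma 2 and the bound $|M(z)|\le C(1+|z|)^{1/2}$ on $i\mathbb R$, it satisfies
$$\Big|\int Hf_1\Big|\le C\|Hg\|_{(1/4)}\|H\check g\|_{(1/4)}.$$
We are free to choose the additive constant in $H$. Split $h$ at frequency one. The high part has a primitive whose $H^{1/4}$-norm is at most $C\|h\|_{(-3/4)}$. The low part has $\mathbb L_2$-norm at most $C\|h\|_{(-3/4)}$, and a primitive bounded by $|u|^{1/2}$ times this norm. Since $g$ is Schwartz, the claim follows.

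To conclude, use the interpolation inequalities
$$\|h\|_2\le\|h\|_{(-5/4)}^{4/9}\|h\|_{(1)}^{5/9},\qquad\|h\|_{(-3/4)}\le\|h\|_{(-5/4)}^{7/9}\|h\|_{(1)}^{2/9}.\qquad\square$$

**4. Positivity at every frequency.**

PROPOSITION 2. *There is $c>0$ such that $K_2(d,\omega)\ge c(1+\omega^2)^{-5/4}$ for all $\omega$.*

PROOF. For constant $s$, the variable $\xi(d,s)$ has the law of $\xi(d,0)+s/(2d)$. So $K_2(d,0)=1/(8d^2)$. By continuity, Proposition 1 and (5), it suffices to prove that $\int t^2\bar f_2(t;\omega)\,dt>0$ for every $\omega>0$.

• *Step* 1. We reduce the claim to a convexity property. Let $-\gamma_1>-\gamma_2>\cdots$ be the zeros of $\mathrm{Ai}$, where $\gamma_1>2.33$. Put
$$A(s)=s\sum_je^{-\gamma_js},\qquad J=g*g,\qquad\langle\phi\rangle=\frac1{2\pi i}\int_{i\mathbb R}\frac{\phi(z)}{\mathrm{Ai}(z)^2}\,dz.$$
Then $J(r)=\langle e^{-zr}\rangle$ and $J(0)=\int f_0=1$. Hadamard's factorization gives $-M'(z)=\int_0^\infty e^{-zs}A(s)\,ds$. These functions also describe the shocks in Burgers turbulence [9], and the Riccati equation for $M$ is used to relate them in [18].

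Since $M'=z-M^2$, each summand of $\Sigma$ equals
$$\tfrac12\big[(M_1+M_2)(N_1+N_2)-N_1'-N_2'\big]+\tfrac12(N_1-N_2)(M_1-M_2-N_1+N_2).$$
By (4), $\int e^{vt}\bar f_2\,dt$ is a single integral along $z_1=z+v$, $z_2=z$. The square bracket divided by $\mathrm{Ai}(z_1)\mathrm{Ai}(z_2)$ is a derivative in $z$, so it integrates to zero. Taking the coefficient of $v^2$ gives
$$\int t^2\bar f_2\,dt=\frac14\sum_{\zeta=\pm i\omega}\big\langle M'(z+\zeta)\,(M'(z)-M'(z+\zeta))\big\rangle=\frac12\iint_{\mathbb R_+^2}\Gamma\,[\cos\omega s_1-\cos\omega(s_1+s_2)],$$
where $\Gamma(s_1,s_2)=A(s_1)A(s_2)J(s_1+s_2)$.

Let $D=\partial_{s_1}+\partial_{s_2}$ and $\Pi=(1-\cos\omega s_1)(1-\cos\omega s_2)$. Then
$$D^2\Pi=\omega^2[\cos\omega s_1+\cos\omega s_2-2\cos\omega(s_1+s_2)].$$
Symmetry and two integrations by parts give
$$\int t^2\bar f_2\,dt=\frac1{4\omega^2}\iint_{\mathbb R_+^2}\Pi\,D^2\Gamma.$$
There are no boundary terms, because $\Pi=O(s_1^2s_2^2)$ while $A^{(j)}(s)=O(s^{-j-1/2})$ at zero for $j\le2$; see Step 3. So it is enough to show that $D^2\Gamma>0$.

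Put $\ell=-A'/A$, $\psi=J'/J$, $r=s_1+s_2$ and $\bar\ell=(\ell(s_1)+\ell(s_2))/2$. We must prove that
$$\Xi:=\frac{D^2\Gamma}{4\Gamma}=(\bar\ell-\psi(r))^2-\frac{\ell'(s_1)+\ell'(s_2)}4+\psi'(r)>0.\tag{6}$$

• *Step* 2. We bound $\psi$ and $\psi'$. Let $k(r)$ and $k_*(r)$ be the mass and the first moment of the measure
$$\mu_r(ds)=\tfrac32A(s)\frac{J(r+s)}{J(r)}\,ds,\qquad s>0.$$
The transform $L=\hat J=\mathrm{Ai}^{-2}$ satisfies $L''=(4z-6M')L$ and $L'''=(10-12M'')L+4zL'$. Inverting these identities gives
$$\psi=k-r^2/4,\qquad k_*=3/4-rk/2.\tag{7}$$

The function $g$ is log-concave [1], hence so is $J$. Thus $\psi(r)-\psi(r+s)$ is nonnegative and nondecreasing in $s$. Its integrals against $\mu_r(ds)$ and $s\mu_r(ds)$ are $-k'$ and $-k_*'$. Chebyshev's association inequality gives $-k_*'\ge-k'k_*/k$. With (7), this yields
$$0\le-k'\le\tfrac23k^2.\tag{8}$$

Integrating $L''=(6M^2-2z)L$ gives $\langle M^2\rangle=\langle z\rangle/3$. Therefore $\mathbb EY_0^2=\langle2M^2-z\rangle=J'(0)/3$. The value $\mathbb EX(0)^2=0.26355\ldots$ from [12] now shows that, for $r\ge0$,
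$$k(r)\le k(0)=3\cdot2^{2/3}\,\mathbb EX(0)^2<1.26.$$

• *Step* 3. We bound $\ell$ and $\ell'$. Let $\mathcal A$ be $\sqrt2$ times the area under a standard Brownian excursion. The Darling–Louchard formula and the first two moments of the area (see [14]) read
$$A(s)=\frac{B(s)}{2\sqrt{\pi s}},\qquad B(s)=\mathbb Ee^{-s^{3/2}\mathcal A},\qquad\mathbb E\mathcal A=\frac{\sqrt\pi}2,\qquad\mathbb E\mathcal A^2=\frac56.$$
The mean of $\mathcal A$ under the tilt $e^{-x\mathcal A}$ decreases in $x$. Hence
$$-\ell'(s)\ge w(s):=\frac1{2s^2}-\frac2{3\sqrt s}\ge-0.35.\tag{9}$$
The function $w$ is convex on $(0,3/2]$.

Put $\gamma=5/(3\sqrt\pi)$ and $\pi_0=3\pi/10$. Jensen's inequality under the size-biased law of $\mathcal A$ gives
$$\mathbb E\mathcal Ae^{-x\mathcal A}\ge\tfrac{\sqrt\pi}2e^{-\gamma x},\qquad\mathbb Ee^{-x\mathcal A}\le1-\pi_0+\pi_0e^{-\gamma x}.$$
Consequently,
$$\ell(s)-\frac1{2s}=-\frac{B'(s)}{B(s)}\ge\frac{3\sqrt{\pi s}/4}{\pi_0+(1-\pi_0)e^{\gamma s^{3/2}}}.$$
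The right side is at least $1.2\sqrt s$ for $s\le1$, and at least $1.11\sqrt s$ for $s\le4/3$. For $s\ge4/3$ we use $\ell(s)\ge\gamma_1-1/s$, which follows from the series for $A$. Together these bounds give $\ell\ge1.58$ everywhere.

The function $1/(2s)+1.2\sqrt s$ is convex on $(0,1]$. Its tangent at $0.55$ gives $\ell(s)\ge2.26-0.85s$ there, and this bound also holds for $s\ge1$ since $\ell\ge1.58$. Hence
$$\bar\ell\ge1.58,\qquad\bar\ell+r^2/4\ge2.26-0.425r+r^2/4\ge2.07.\tag{10}$$

• *Step* 4. On $(0,1]$, the density of $\mu_r$ is at most
$$\frac3{4\sqrt{\pi s}}\exp(1.26s-0.8s^{3/2})\le\frac{0.68}{\sqrt s}.$$
Among measures of mass $k<1.36$ that obey this bound, the first moment is smallest when the bound is attained on $(0,(k/1.36)^2]$. So $k_*\ge0.18k^3$, and (7) gives
$$r\le1.5/k-0.36k^2.$$
The right side is convex and decreasing on $(0,1.26]$. It is below $1.48$ at $k=0.86$ and below $0.62$ at $k=1.26$. It follows that $k\le0.86$ when $r\ge3/2$, and that $k\le1.54-0.45r$ when $r\le3/2$.

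If $r\ge3/2$, then (6)–(10) give
$$\Xi\ge(0.72+r^2/4)^2-r/2-0.67>0.$$
If $r\le3/2$, they give, by convexity of $w$,
$$\Xi\ge(2.07-k)^2-\tfrac23k^2+r^{-2}-\tfrac{\sqrt2}3r^{-1/2}-r/2.$$
Insert $k^2\ge2k-1$, then $k\le1.54-0.45r$ and $r^{-1/2}\le(3+r^{-2})/4$. The arithmetic–geometric mean inequality yields
$$\Xi\ge1.06r+0.88r^{-2}-1.76\ge3(0.53^2\cdot0.88)^{1/3}-1.76>0.1.\qquad\square$$

**5. Proof of Theorem 1.** From now on $N=n^{1/3}$ and $T=\log n$. For $x\in[0,N]$ put
$$d(x)=\tfrac12|\lambda_0'(x/N)|,\qquad h(x)=N(\lambda-\lambda_0)(x/N).$$
Steps 1 and 2 follow the inverse-process method of [6, 11, 16]. They only use that $\lambda$ is monotone and uniformly bounded, and that either $|h|\le1$ or $\sup|h'|\to0$. They will serve again in Section 6.

• *Step* 1. We pass to the inverse process. Let $\hat U(a)$ be the greatest maximizer of $\Lambda_n(t)-at$, and put $U(x)=N\hat U(\lambda_0(x/N))-x$. Let $\bar\lambda_n$ be $\hat\lambda_n$ truncated to $[\lambda_0(1),\lambda_0(0)]$. For $t>0$, we have $\hat\lambda_n(t)\ge a$ exactly when $\hat U(a)\ge t$. So Fubini's theorem gives
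$$\int_0^1|\bar\lambda_n-\lambda_0|^p=\int_0^1|\lambda_0'(t)|\,\Big|\int_t^{\hat U(\lambda_0(t))}p|\lambda_0(t)-\lambda_0(v)|^{p-1}dv\Big|\,dt.$$
By (A2), it follows that
$$N^{p+1}\int_0^1|\bar\lambda_n-\lambda_0|^p=\int_0^N|2d(x)U(x)|^p\big(1+O(|U(x)|/N)\big)\,dx.\tag{11}$$
Note also that
$$\sqrt N\,S_n=N^{p+1}\int_0^1|\hat\lambda_n-\lambda_0|^p-Nm_p,\qquad Nm_p=\int_0^N\mathbb E|2d(x)\xi(d(x),0)|^p\,dx.$$

• *Step* 2. We approximate $U$. Fix $0<\epsilon_0<1/12-1/q$ and put $\eta=n^{-1/4-\epsilon_0}$. By [15], the partial sums of the errors can be coupled with Brownian motion within $O_{\mathbb P}(n^{1/q})$. Thus there is an event $\Omega_n$, of probability tending to one, on which for all $x,y\in[0,N]$
$$\Big|N^2\Lambda_n(x/N)-N^2\int_0^{x/N}\lambda-W(x)\Big|\le\eta,\qquad|W(x)-W(y)|\le C\sqrt{T(1\vee|x-y|)}.$$
On $\Omega_n$, $U(x)$ maximizes a function of the form
$$W(x+u)-W(x)-d(x)u^2+\int_x^{x+u}h+O(|u|^3/N+\eta),\tag{12}$$
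in which the whole contribution of $\lambda_0$ is at most $-cu^2$. Comparison with $u=0$ gives
$$|U(x)|\le C(T^{1/3}+|h(x)|).\tag{13}$$

Let $d_*$ be any function with $|d_*-d|\le C/N$. Let $V(x)$ maximize $W(x+u)-d_*(x)u^2+\int_x^{x+u}h$ over $|u|\le T$. If $x\in[T,N-T]$ and $|h(x)|\le\sqrt T$, then (12), (13) and Lemma 1 give
$$\mathbb E\big[|U(x)-V(x)|1_{\Omega_n}\big]\le CT\eta^{2/3}\le N^{-1/2-\epsilon_0}.\tag{14}$$
Moreover, if $|h|\le2$ within distance $T$ of $x$ and of $y$, then
$$|\operatorname{cov}(|V(x)|^p,|V(y)|^p)|\le Ce^{-c|x-y|^3}.\tag{15}$$
Indeed, the maximizers restricted to $|u|\le|x-y|/2$ are independent, and (1) bounds the effect of this restriction.

• *Step* 3. We remove the truncation. In Theorem 1, $h(x)=s\cos\omega x$ with $s=Nc_n\to0$ and $\omega=\nu_n/N$. By (13), on $\Omega_n$ we can have $\hat\lambda_n(t)>\lambda_0(0)$ only for $t\le T/N$. For such $t$, the min–max formula for isotonic regression gives
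$$|\hat\lambda_n(t)-\lambda_0(t)|\le CT/N+R_n(t),\qquad R_n(t)=\max_{k\ge1\vee nt}\frac{|\varepsilon_1+\dots+\varepsilon_k|}k.$$
Doob's inequality gives $\mathbb ER_n(t)^2\le C/(1\vee nt)$. For $p\ge2$ we also use $R_n(t)^p\le R_n(0)^{p-2}R_n(t)^2$. Since $p<5/2$,
$$N^{p+1}\int_0^{T/N}R_n^p=O_{\mathbb P}(T+TN^{p-2})=o_{\mathbb P}(\sqrt N).$$
The other endpoint is symmetric. With (11) and (14), we obtain
$$\sqrt N\,S_n=I_n-Nm_p+o_{\mathbb P}(\sqrt N),\qquad I_n=\int_T^{N-T}|2d_*(x)V(x)|^p\,dx.$$

• *Step* 4. We find the fluctuations of $I_n$. Fix $t\in(0,1)$ and $y\in\mathbb R$, and put $d=|\lambda_0'(t)|/2$ and $a=d^{2/3}y$. Since $s\to0$, the pair $(V(Nt),V(Nt+y))$ converges in law to $d^{-2/3}(X(0),X(a)-a)$. By (1), (15) and dominated convergence, $\operatorname{var}(I_n)/N\to\sigma_p^2$.

The integrals over successive unit intervals are $O(T)$-dependent and have bounded moments of every order. Any $j$ consecutive ones have a sum of variance $O(j)$. The central limit theorem for $m$-dependent arrays with growing $m$ [2] therefore gives $(I_n-\mathbb EI_n)/\sqrt N\to\mathcal N(0,\sigma_p^2)$.

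• *Step* 5. We compute the mean. In case (i), take $d_*$ constant on each period of $\cos\omega x$. Integration over a period averages the phase exactly. So (2) and Proposition 1 give
$$\mathbb EI_n=Nm_p+Ns^2\omega^{-5/2}(b_p+o(1))+O(T).$$
Here $\sqrt Ns^2\omega^{-5/2}=n^{5/3}c_n^2\nu_n^{-5/2}\to\tau$.

In case (ii), take $d_*=d$. The function $s\mapsto\mathbb E|\xi(d,s)|^p$ is even and analytic. Hence $\mathbb EI_n=Nm_p+O(Ns^2+T)=Nm_p+o(\sqrt N)$. □

**6. Proof of Theorem 2.** Write $\Delta=\lambda_n-\lambda_0$. We may argue along subsequences.

• *Step* 1. Suppose first that $\|\Delta\|_2\ge n^{-1/6}$. Taking the least concave majorant does not increase the uniform distance to a concave function. So the primitive of $\hat\lambda_n-\lambda_n$ is uniformly $O_{\mathbb P}(n^{-1/2})$. Integration by parts gives
$$\int(\hat\lambda_n-\lambda_0)\Delta=\|\Delta\|_2^2+O_{\mathbb P}(n^{-1/2}).$$
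Thus $\|\hat\lambda_n-\lambda_0\|_2\ge n^{-1/6}/2$ with probability tending to one, and $S_n\to\infty$.

From now on $\|\Delta\|_2\le n^{-1/6}$. Since $\beta>1$, interpolation gives $\|\Delta\|_\infty+\|\Delta'\|_\infty\le\epsilon^6$ for large $n$, where $\epsilon=n^{-c_0}$ and $c_0\in(0,1/24)$ is small enough. So $|h'|\le\epsilon^6$ and $\sup|h|=o(N)$.

Extend $h$ linearly down to zero on $[-1,0]$ and $[N,N+1]$, and by zero beyond. Extend $d$ by constants, and take $d_*=d$. Put
$$Q=\|h\|_{(-5/4)}^2,\qquad\mathcal B=\{x\in[0,N]:|h(x)|\ge\epsilon\},\qquad\mathcal I=[3T,N-3T].$$

• *Step* 2. We show that $Q$ is large. Smooth $h$ at a scale $1/\Omega\le1$, using a smooth compactly supported kernel of integral one and first moment zero. On each half of $[0,N]$, take the kernel one-sided and directed towards the interior. The smoothed function has $\mathbb L_2$-norm at most $C\Omega^{5/4}\sqrt Q$, and it is within $CN^{1-\beta}\Omega^{-\beta}$ of $h$. Therefore
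$$\|\Delta\|_2\le C\Omega^{5/4}N^{-3/2}\sqrt Q+C(N\Omega)^{-\beta}.$$
With $\Omega=N^{(5-4\beta)_+/(4\beta+5)}$, the right side is at most $C\rho_n(1+N^{-1/4}\sqrt Q)$. Hence
$$Q/\sqrt N\to\infty.\tag{16}$$

With $\Omega=1$, the smoothed function is within $C\epsilon^6\le|h|/2$ of $h$ on $\mathcal B$. This gives the first of the bounds
$$\int_{\mathcal B}h^2\le CQ,\qquad\|h\|_\infty^3\le CQ,\qquad\|h\|_2^2\le C(Q+N).\tag{17}$$
The second follows from the first, because $h$ is $1$-Lipschitz on $[0,N]$. The third follows from $\|h\|_2^2\le C(Q+\|h'\|_2^2)$.

• *Step* 3. We reduce the problem to a bound on a mean. For $x\in\mathcal I$, put $Z(x)=V(x)^2$ if $|h(x)|\le\sqrt T$, and $Z(x)=h(x)^2/(4d(x)^2)$ otherwise.

In the second case, on $\Omega_n$ and in the range allowed by (13), the function (12) equals $-d(x)u^2+h(x)u+o(h(x)^2)$. So $U(x)^2=(1+o(1))Z(x)$ uniformly. Truncation can only decrease the error. Thus (11), (14), (16) and (17) give
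$$\sqrt N\,S_n\ge\int_{\mathcal I}4d^2Z\,dx-Nm_2-o_{\mathbb P}(Q).\tag{18}$$

By (15), the part of this integral outside $\mathcal B$ has variance $O(N)$. By $2T$-dependence and (17), the part inside $\mathcal B$ has variance at most $T^C|\mathcal B|\le T^C\epsilon^{-2}Q$. Both variances are $o(Q^2)$, so we may replace $Z$ by $\mathbb EZ$ in (18).

• *Step* 4. We replace $\mathbb EZ(x)$ by $P(x):=P_{d(x)}(h(x+\cdot))$. By (2), up to errors $O(n^{-10})$ uniform in $\omega$,
$$\int\kappa_1^d=0,\qquad\iint\kappa_2^d(u,v)\cos\omega(u-v)\,du\,dv=2K_2(d,\omega).\tag{19}$$

Let $x\in\mathcal I\cap\mathcal B$. Then $h$ varies by at most $T\epsilon^6$ within distance $T$ of $x$. So (19) at $\omega=0$ gives
$$P(x)=\kappa_0^{d(x)}+(1+o(1))\frac{h(x)^2}{4d(x)^2}.$$
The same formula holds for $\mathbb EZ(x)$. This is immediate if $|h(x)|>\sqrt T$. Otherwise Lemma 1 lets us replace $h$ by the constant $h(x)$, at a cost $T^C\epsilon^4=o(h(x)^2)$. By (17), the total error on $\mathcal I\cap\mathcal B$ is $o(Q)$.

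Next, put $h_x(u)=\chi(u/T)h(x+u)$, where $\chi$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $x\in\mathcal I\setminus\mathcal B$ we have $\|h_x\|_{(1)}\le CT\epsilon$. Lemma 3 gives
$$|\mathbb EZ(x)-P(x)|\le T^C\epsilon\|h_x\|_{(-5/4)}^2+Cn^{-10}.$$
Plancherel's theorem shows that, for a fixed nonzero $\phi\in C_c^\infty$ and all $b\ge1$,
$$c\,b\,Q\le\int\big\|\phi((\cdot-y)/b)\,h\big\|_{(-5/4)}^2\,dy\le C\,b\,Q.\tag{20}$$
Indeed, the integral in $y$ convolves the weight $(1+\omega^2)^{-5/4}$ with a nonnegative, rapidly decreasing function of width $1/b$ and mass proportional to $b$. So the total error on $\mathcal I\setminus\mathcal B$ is also $o(Q)$.

Finally, $\int_{\mathbb R\setminus\mathcal I}|P(x)-\kappa_0^{d(x)}|\,dx\le T^C(1+\|h\|_\infty^2)=o(Q)$ by (17). We conclude that
$$\sqrt N\,S_n\ge\mathcal T_1(h)+\mathcal T_2(h)-o_{\mathbb P}(Q),\qquad\mathcal T_j(h)=\int_{\mathbb R}4d(x)^2\langle\kappa_j^{d(x)},h(x+\cdot)^{\otimes j}\rangle\,dx.$$

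• *Step* 5. We freeze the coefficient $d$. On $[-T,T]$, changing $d$ to $d'$ is a Cameron–Martin shift of norm at most $CT^{3/2}|d-d'|$. Hence $\|\kappa_j^d-\kappa_j^{d'}\|_2\le T^C|d-d'|$ for $j=1,2$.

Let $b=N^{1/3}$ and $\phi_y=b^{-1/2}\phi((\cdot-y)/b)$, where $\phi\in C_c^\infty$ and $\int\phi^2=1$. Write $h=\int\phi_y^2h\,dy$, and replace $d(x)$ by $d(y)$ in $\mathcal T_1(\phi_y^2h)$. The frozen terms are negligible by (19). The Cauchy–Schwarz inequality then gives
$$|\mathcal T_1(h)|\le T^C(b/N)\sqrt N\,\|h\|_2.$$

Since $\int\phi_y(u)\phi_y(v)\,dy=1+O((u-v)^2/b^2)$, we also have
$$\mathcal T_2(h)=\int\mathcal T_2(\phi_yh)\,dy+O(T^Cb^{-2}\|h\|_2^2).$$
Replacing $d(x)$ by $d(y)$ in $\mathcal T_2(\phi_yh)$ costs $T^C(b/N)\|h\|_2^2$ in total. By (19), the frozen quadratic form has Fourier symbol $8d(y)^2K_2(d(y),\omega)+O(n^{-10})$. Proposition 2 and (20) now give
$$\mathcal T_2(h)\ge cQ-T^CN^{-2/3}\|h\|_2^2.$$

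By (16) and (17), both $\mathcal T_1(h)$ and the last term are $o(Q)$. Therefore $S_n\ge(c-o_{\mathbb P}(1))\,Q/\sqrt N$, which tends to infinity in probability. □
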